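# Particle filters with several auxiliary Markov transitions

Claude

*Autonomous unpublished manuscript*

## Sharp variance bounds and application to multitarget tracking

**Abstract**

Cuillery and Le Gland have determined the smallest variance that a particle filter can reach when one auxiliary Markov transition precedes the mutation step. That minimum can grow exponentially with the number of targets. Here the mutation is assembled from $K$ Gaussian draws, each preceded by its own auxiliary transition. The optimal design is characterized for a general model. It strictly improves on their minimum as soon as $K\ge2$, unless that minimum is zero, and its variance tends to zero as $K\to\infty$.

The main result is quantitative. For Gaussian noises and any $L$–Lipschitz observation function, the second moment of the weight is at most $Z^{2/p}$, where $Z$ is the normalizing constant and $p=2-(1+L^2)^{-1/K}$. The bound holds in every dimension and for every observation, and its exponent is attained.

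In multitarget tracking, the relative variance remains bounded with $K$ linear in the number of targets, up to logarithms. No posterior independence, weak interaction or log–concavity is assumed.

**Keywords:** particle filtering, crossover, optimal design, dynamic importance sampling, hypercontractivity

## 1 Introduction

Let $\{X_k\}$ be a hidden Markov chain on a standard Borel space $E$, with transition kernels $Q_k$. It is observed through, say, $Y_k=h_k(X_k)+V_k$, and $g_k$ denotes the resulting likelihood function. The Bayesian filter evolves according to $\mu_k\propto g_k\,(\mu_{k-1}Q_k)$. Once $\mu_{k-1}$ has been replaced by particles $\xi^a$ with normalized weights $w^a$, and the time index has been dropped, the distribution to be approximated is

$$\mu(dx')=\frac1Z\,g(x')\,\eta(dx')\qquad\text{with}\qquad \eta(dx')=\sum_{a=1}^N w^a\,Q(\xi^a,dx'),\qquad Z=\langle\eta,g\rangle .$$

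The filters considered here draw $N$ independent particles, whose unnormalized weights have mean $Z$. If $M$ is the second moment of one weight, then the estimate of $Z$ has variance $(M-Z^2)/N$. The ratio $M/Z^2$ also controls the error on $\mu$ itself, see Agapiou et al. [1].

Cuillery and Le Gland [6] extended the auxiliary particle filter of Pitt and Shephard [18] by moving the selected ancestor with an auxiliary Markov transition before it mutates. Their aim was to perform crossover between multitarget particles without the posterior independence assumption used by Úbeda–Medina et al. [19]. Their main result identifies the minimum $M_\bullet$ of $M$ over all such designs. However, $M_\bullet/Z^2$ is exponential in the number of targets even in a linear Gaussian system. Marginal weights, as in Klaas et al. [15], and optimized mixtures of model kernels, as in Branchini and Elvira [5], do not cure this, see Proposition 7.2.

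This work shows that using $K$ auxiliary transitions removes the exponential growth. Suppose that the state noise and the observation noise are additive and Gaussian, with invertible covariance matrices $\Sigma$ and $R$, and that $b\mapsto R^{-1/2}h(\Sigma^{1/2}b)$ is $L$–Lipschitz. Take $g(x)=\exp\{-\frac12|R^{-1/2}(Y-h(x))|^2\}$. Theorem 4.5 states that the optimal design satisfies

$$M\le Z^{2/p}\quad\text{with}\quad p=2-(1+L^2)^{-1/K},\qquad\text{hence}\qquad \frac M{Z^2}\le\exp\Big\{\frac2K\,\log(1+L^2)\,\log\frac1Z\Big\}.$$

The same holds for mixtures of such likelihoods, which covers unknown data association. The exponent $2/p$ is exact for the step sizes used, and no other step sizes can improve the bound on $\log(M/Z^2)$ by more than a factor 2.

Several ingredients come from earlier work. Optimal auxiliary weights were studied by Douc et al. [8], and the optimization of a single Gaussian shift by Arouna [2]. Glasserman and Wang [13] showed that a single shift can fail on multimodal problems. The remedy of choosing the shift afresh along the way, and its analysis by dynamic programming and subsolutions, are due to Dupuis and Wang [9, 10]. Theirs is the closest work in method, and its guarantees hold in a large deviations limit.

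In the limit of continuous updating, the drift of Föllmer [11] has zero variance. Benton et al. [3] bound the discretization error of the closely related diffusion models, with geometric steps, but in relative entropy, which does not control the variance. In particle filtering, intermediate steps with resampling were proposed by Del Moral and Murray [7] and by Park and Ionides [17], and learned controls by Heng et al. [14]. The product–form estimators of Kuntz et al. [16] average over all recombinations of the targets, and rely on a factorized integrand to be computable.

The key tool here is an inequality of Bobkov, Gentil and Ledoux [4]. The new observation is that this inequality makes the dynamic programming recursion for the variance telescope, at finite $K$ and with no regularity assumption.

As in [6], the results concern the variance reached with a given number of draws. Computing the design means solving strongly convex problems that involve Gaussian integrals of the likelihood. No bound on the cost of those integrals is claimed.

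Section 2 recalls the result of [6], and the remaining sections

- define the new class of filters and find its *optimal design* (Section 3),
- bound the *minimum variance*, and give a simpler design that meets the bound (Section 4),
- apply the bounds to *crossover* and to *multitarget tracking* (Section 5),
- establish *sharpness* in two special cases (Sections 6 and 7).

## 2 Basics on the particle filter with one auxiliary transition

Let $Q(x,dx')=q(x,x')\,dx'$. The filter of [6, Section 4] draws an index $a$ from a probability vector $\lambda$, a point $z$ from a distribution $\kappa^a$, and a particle $x'$ from $Q(z,\cdot)$. The weight is

$$\frac{w^a}{\lambda^a}\;g(x')\,\frac{q(\xi^a,x')}{q(z,x')} .$$

Set

$$u_a(z)=\Big\{\int_E\Big|g(x')\,\frac{q(\xi^a,x')}{q(z,x')}\Big|^2\,Q(z,dx')\Big\}^{1/2},$$

and suppose that $u_a$ has a unique minimizer $z_a^{\bullet\bullet}$. By [6, Proposition 4.3], the optimal $\kappa^a$ is the Dirac mass at $z_a^{\bullet\bullet}$, and the smallest second moment is

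$$M_\bullet=\Big[\sum_{a=1}^N w^a\,u_a(z_a^{\bullet\bullet})\Big]^2 .$$

The crossover design of [6, Proposition 5.5] restricts $z$ to shuffled particles, so its minimum is at least $M_\bullet$.

It is convenient to express the mutation in terms of Gaussian noise. Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^d$, let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$, and let

$$P_s\phi(x)=\int\phi(x+\sqrt s\,b)\,\gamma(db)$$

be the heat semigroup. Throughout, $P_s\phi^p$ means $P_s(\phi^p)$.

For each $a$, fix a *base point* $z_a$ such that $Q(\xi^a,\cdot)\ll Q(z_a,\cdot)$ and $u_a(z_a)<\infty$. Fix also a Borel map $\Psi_a:\mathbb R^d\to E$ that sends $\gamma$ to $Q(z_a,\cdot)$. Such a map exists for every distribution on $E$, so this does not restrict the model. Define

$$f_a(b)=g(x')\,\frac{q(\xi^a,x')}{q(z_a,x')}\qquad\text{at}\qquad x'=\Psi_a(b).$$

Then

$$\|f_a\|_1=Z_a:=\int_E g(x')\,Q(\xi^a,dx'),\qquad \|f_a\|_2=u_a(z_a),\qquad Z=\sum_{a=1}^N w^aZ_a .$$

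Indices with $w^aZ_a=0$ play no role and are discarded.

Two base points will be used. If $z_a=z_a^{\bullet\bullet}$, then $M_\bullet=[\sum_a w^a\|f_a\|_2]^2$. If $z_a=\xi^a$, then $f_a=g\circ\Psi_a$ and no transition density is needed.

## 3 Particle filter with several auxiliary transitions

A *partition* is a vector $\tau=(\tau_1,\dots,\tau_K)$ of positive numbers with sum 1. Write $s_j=\tau_{j+1}+\dots+\tau_K$, so that $s_0=1$ and $s_K=0$.

A *design* consists of a positive probability vector $\lambda$ and of $K$ auxiliary transition kernels. The kernel $\kappa_j$ gives the distribution of a shift $\theta_j\in\mathbb R^d$, given the past $(a,\theta_1,b_1,\dots,\theta_{j-1},b_{j-1})$. With $b_0=0$, the distribution $\mu$ is the image under $\Psi_a(b_K)$ of the augmented distribution

$$\mu_{\rm aux}\propto w^a\,f_a(b_K)\prod_{j=1}^K\kappa_j(d\theta_j)\;\mathcal N(b_{j-1},\tau_jI)(db_j).$$

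Take as importance distribution

$$\eta_{\rm aux}=\lambda^a\prod_{j=1}^K\kappa_j(d\theta_j)\;\mathcal N(b_{j-1}+\theta_j,\tau_jI)(db_j).$$

Under $\eta_{\rm aux}$ one has $b_j=b_{j-1}+\theta_j+\sqrt{\tau_j}\,\Xi_j$, where $\Xi_j\sim\gamma$ is independent of the past and of $\theta_j$. The weight is

$$W=\frac{w^a}{\lambda^a}\,f_a(b_K)\prod_{j=1}^KD_j\qquad\text{with}\qquad D_j=\exp\Big\{-\frac{\theta_j^*\,\Xi_j}{\sqrt{\tau_j}}-\frac{|\theta_j|^2}{2\tau_j}\Big\}.\tag{1}$$

> **Algorithm 1: Particle filter with $K$ auxiliary transitions**
>
> Independently for each of the $N$ new particles:
>
> 1. Draw $a$ from $\lambda$ and set $b_0=0$.
> 2. For $j=1,\dots,K$, draw $\theta_j$ from $\kappa_j$ and $\Xi_j$ from $\gamma$, and set $b_j=b_{j-1}+\theta_j+\sqrt{\tau_j}\,\Xi_j$.
> 3. Return the particle $\Psi_a(b_K)$ with the weight (1).
>
> Finally, divide the weights by their sum.

Given the design, each particle requires one evaluation of $\Psi_a$ and one of $g$. With $z_a=z_a^{\bullet\bullet}$, zero shifts and $\lambda^a\propto w^a\|f_a\|_2$, Algorithm 1 is the optimal filter of [6].

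**Remark 3.1** Applying identity (12) of Lemma A.1 for $j=K,\dots,1$ gives

$$\mathbb E[\,W\,\chi(\Psi_a(b_K))\,]=\langle\eta,g\chi\rangle$$

for every Borel $\chi\ge0$. The estimate of $Z$ is therefore unbiased for every design, however inaccurately the shifts are computed.

Let $M_\tau$ be the infimum of $\mathbb E[W^2]$ over all designs. For a nonnegative $f\in L^2(\gamma)$ with $\|f\|_1>0$, set $v_K=f$ and, for $j=K,\dots,1$,

$$\psi_j=(P_{\tau_j}v_j^2)^{1/2},\qquad v_{j-1}(x)=\inf_{\theta\in\mathbb R^d}\;\exp\Big\{\frac{|\theta|^2}{2\tau_j}\Big\}\,\psi_j(x-\theta).\tag{2}$$

Finally, set $U_\tau(f)=v_0(0)$.

**Proposition 3.2** *The function minimized in (2) is strongly log–convex. It has a unique minimizer $\theta_j^{\rm opt}(x)$, which is continuous in $x$. A design is optimal if and only if $\lambda^a\propto w^a\,U_\tau(f_a)$ and, almost surely, $\theta_j=\theta_j^{\rm opt}(b_{j-1})$ for all $j$, where (2) is run with $f=f_a$. The minimum is*

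$$M_\tau=\Big[\sum_{a=1}^N w^a\,U_\tau(f_a)\Big]^2 .$$

PROOF. Choosing $\theta=0$ gives $v_{j-1}\le\psi_j$, hence $\psi_j^2\le P_{s_{j-1}}f^2$. This is finite at the origin, because $\mathcal N(0,sI)$ has a bounded density with respect to $\gamma$ when $0<s\le1$. By backward induction, Lemma A.2 gives the statements about the minimizer, and shows that $v_{j-1}$ is positive, finite and Borel.

Fix a design and let $A_j^a=\mathbb E[\,(D_1\cdots D_j)^2\,v_j(b_j)^2\mid a\,]$. Identity (13) of Lemma A.1 yields

$$A_j^a=\mathbb E\big[\,(D_1\cdots D_{j-1})^2\;e^{|\theta_j|^2/\tau_j}\,\psi_j(b_{j-1}-\theta_j)^2\mid a\,\big]\ \ge\ A_{j-1}^a .$$

Therefore $A_K^a\ge A_0^a=U_\tau(f_a)^2$, with equality if and only if every shift is almost surely the minimizer. By the Cauchy–Schwarz inequality,

$$\mathbb E[W^2]=\sum_a\frac{(w^a)^2}{\lambda^a}\,A_K^a\ \ge\ \sum_a\frac{(w^a\,U_\tau(f_a))^2}{\lambda^a}\ \ge\ \Big[\sum_a w^a\,U_\tau(f_a)\Big]^2,$$

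and the last step is an equality exactly when $\lambda^a\propto w^aU_\tau(f_a)$. □

**Proposition 3.3** *One has $v_j\ge P_{s_j}f$ for all $j$, and $\|f\|_1\le U_\tau(f)\le\|f\|_2$. If $K\ge2$, the last inequality is strict unless $f$ is almost everywhere constant. Consequently, with $z_a=z_a^{\bullet\bullet}$ and $K\ge2$,*

$$M_\tau<M_\bullet\qquad\text{whenever}\qquad M_\bullet>Z^2 .$$

PROOF. Lemma A.1 and the Cauchy–Schwarz inequality give $e^{|\theta|^2/2\tau_j}\psi_j(x-\theta)\ge P_{\tau_j}v_j(x)$ for every $\theta$. Hence $v_{j-1}\ge P_{\tau_j}v_j$, which proves the lower bounds. Zero shifts give the upper bound.

Suppose that $K\ge2$ and $U_\tau(f)=\|f\|_2$. Then zero shifts are optimal. Under them $b_{K-1}$ has a positive density, so $\theta_K^{\rm opt}$ vanishes identically. Since $\tau_K<1$, the function $\psi_K$ is finite everywhere, positive and smooth, and the first order condition gives $\nabla\psi_K\equiv0$. Thus $P_{\tau_K}f^2$ is constant, and so is $f$, by uniqueness of the Laplace transform.

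Finally, $M_\bullet>Z^2$ means that some $f_a$ is not constant. □

**Remark 3.4** Suppose that $Q(x,\cdot)=\mathcal N(F(x),\Sigma)$ and $\Psi_a(b)=F(z_a)+\Sigma^{1/2}b$. Replacing the base point $\xi^a$ by $z_a$ has the same effect on the particle and on its weight as adding $\tau_j\,\Sigma^{-1/2}(F(z_a)-F(\xi^a))$ to each shift $\theta_j$. Hence $M_\tau$ does not depend on the base points, and one may take $z_a=\xi^a$.

## 4 Bounds on the minimum variance

For $0<\rho\le1$, the *geometric partition with ratio $\rho$* and its exponent $p$ are defined by

$$\tau_j=\frac{\rho^{\,j-1}}{1+\rho+\dots+\rho^{K-1}},\qquad p=2-\rho .$$

The same formula defines an extra number $\tau_{K+1}=\rho\,\tau_K$. The case $\rho=1$ is the uniform partition.

The following lemma is the Gaussian case of the hypercontractivity theorem of Bobkov, Gentil and Ledoux [4]. A proof is recalled in Appendix A.

**Lemma 4.1** *Let $s>0$, $0<\rho\le1$ and $p=2-\rho$. Let $\phi,\psi:\mathbb R^d\to[0,\infty)$ be Borel functions such that*

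$$\phi(x)\le\exp\Big\{\frac{|x-y|^2}{2\rho s}\Big\}\,\psi(y)\qquad\text{for all }x,y .$$

*Then $(P_s\phi^2)^{1/2}\le(P_s\psi^p)^{1/p}$ everywhere.*

The recursion (2) alternates a quadratic mean and a minimization. Read from $v_j$ to $v_{j-1}$, it gives $v_{j-1}\ge P_{\tau_j}v_j$, which suggests that $K$ losses have to be estimated and added up. Read from $\psi_{j+1}$ to $\psi_j$, the same two operations come in the opposite order, and Lemma 4.1 gives an inequality in the opposite direction. Only the last step then remains to be estimated.

**Theorem 4.2** *For the geometric partition with ratio $\rho$, and for every nonnegative $f\in L^2(\gamma)$ with $\|f\|_1>0$,*

$$U_\tau(f)\le\Big\{P_{1-\tau_K}\big[(P_{\tau_K}f^2)^{p/2}\big](0)\Big\}^{1/p}.\tag{3}$$

*Moreover, $U_\tau(f)\le\|G\|_p$ for every Borel function $G:\mathbb R^d\to[0,\infty)$ such that*

$$f(x)\le\exp\Big\{\frac{|x-y|^2}{2\tau_{K+1}}\Big\}\,G(y)\qquad\text{for all }x,y.\tag{4}$$

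PROOF. Let $1\le j<K$. The function $\psi_{j+1}$ is finite everywhere, since $\psi_{j+1}^2\le P_{s_j}f^2$ and $s_j<1$. By (2),

$$v_j(x)\le\exp\Big\{\frac{|x-y|^2}{2\tau_{j+1}}\Big\}\,\psi_{j+1}(y)\qquad\text{for all }x,y,$$

and $\tau_{j+1}=\rho\,\tau_j$. Lemma 4.1 with $s=\tau_j$ gives $\psi_j^p\le P_{\tau_j}\psi_{j+1}^p$. By the semigroup property,

$$U_\tau(f)^p\le\psi_1(0)^p\le P_{1-\tau_K}\psi_K^p\,(0),$$

which is (3). Under (4), one more application of Lemma 4.1 gives $\psi_K^p\le P_{\tau_K}G^p$, hence $U_\tau(f)^p\le P_1G^p(0)=\|G\|_p^p$. □

Thus the $L^2$ norm that appears in $M_\bullet$ is replaced by the $L^p$ norm of an envelope of $f$, with $p$ as close to 1 as desired.

**Corollary 4.3** *For the uniform partition, $M_\tau\to Z^2$ as $K\to\infty$. If every $\log f_a$ is $C$–Lipschitz, then for all $K$ and $d$*

$$M_\tau\le e^{C^2/K}\,Z^2 .$$

PROOF. Here $p=1$. Let $(B_t)$ be a standard Brownian motion in $\mathbb R^d$, with natural filtration $(\mathcal B_t)$. The right–hand side of (3) is the expectation of $\mathbb E[f(B_1)^2\mid\mathcal B_{1-1/K}]^{1/2}$. The conditional expectation converges to $f(B_1)^2$ in $L^1$, by martingale convergence. Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the right–hand side of (3) converges to $\|f\|_1$.

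For the second statement, note that $C|x-y|\le\frac K2|x-y|^2+\frac{C^2}{2K}$. Hence (4) holds with $G=e^{C^2/2K}f$. Both statements now follow from Proposition 3.2. □

A Gaussian likelihood is not log–Lipschitz. The appropriate class is the following.

**Definition 4.4** For $L>0$, let $\mathcal G(L)$ be the set of finite convex combinations of functions $\exp\{-\frac12r(b)^2\}$, where $r:\mathbb R^d\to[0,\infty)$ is $L$–Lipschitz.

In the model of the introduction, $f_a\in\mathcal G(L)$, with $z_a=\xi^a$ and $r(b)=|R^{-1/2}(Y-h(\Psi_a(b)))|$. Associate with $K$ and $L$ the constants

$$\Lambda=\log(1+L^2),\qquad\rho=e^{-\Lambda/K},\qquad p=2-\rho,\qquad\beta=2-\frac2p=\frac{2\,(1-\rho)}{2-\rho}\le\frac{2\Lambda}K .\tag{5}$$

**Theorem 4.5** *Suppose that $f_a\in\mathcal G(L)$ for every $a$. For the geometric partition with the ratio given in (5),*

$$M_\tau\le Z^{2/p},\qquad\text{hence}\qquad\frac{M_\tau}{Z^2}\le Z^{-\beta}\le\exp\Big\{\frac{2\Lambda}K\,\log\frac1Z\Big\}.$$

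PROOF. Write $\sigma=\tau_{K+1}$. Since $\rho^{-K}-1=L^2$,

$$\sigma=\frac{\rho^K(1-\rho)}{1-\rho^K}=\frac{1-\rho}{L^2},\qquad\text{hence}\qquad1+\sigma L^2=p .$$

If $r\ge0$ is $L$–Lipschitz, the Cauchy–Schwarz inequality gives

$$r(y)^2\le\big(r(x)+L|x-y|\big)^2\le(1+\sigma L^2)\,\Big(r(x)^2+\frac{|x-y|^2}\sigma\Big).$$

For $f=e^{-r^2/2}$, this is the Harnack type inequality (compare Wang [20])

$$f(x)\le\exp\Big\{\frac{|x-y|^2}{2\sigma}\Big\}\,f(y)^{1/p}.\tag{6}$$

Since $u\mapsto u^{1/p}$ is concave, (6) extends to convex combinations, hence to all of $\mathcal G(L)$. Theorem 4.2 with $G=f_a^{1/p}$ gives $U_\tau(f_a)\le Z_a^{1/p}$. By Proposition 3.2 and concavity again,

$$M_\tau^{1/2}\le\sum_aw^aZ_a^{1/p}\le Z^{1/p}.\qquad\Box$$

This bound can be reached without solving the nested recursion (2), and with inexact minimization. The argument is a subsolution argument in the spirit of [10].

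**Proposition 4.6** *In the setting of Theorem 4.5, the function*

$$\mathcal J_j(\theta)=\frac{|\theta|^2}{2\tau_j}+\frac1p\,\log P_{s_{j-1}}f_a\,(b_{j-1}-\theta)\tag{7}$$

*is strongly convex. Let $\varepsilon\ge0$. Any design such that, for all $j$ and $a$,*

$$\mathcal J_j(\theta_j)\le\min\mathcal J_j+\frac\varepsilon K\quad\text{almost surely},\qquad\lambda^a\ge e^{-\varepsilon}\,\frac{w^aZ_a^{1/p}}{\sum_cw^cZ_c^{1/p}},$$

*satisfies $\mathbb E[W^2]\le e^{3\varepsilon}\,Z^{2/p}$.*

PROOF. Strong convexity follows from Lemma A.2, since $p\,s_{j-1}>\tau_j$. Fix $a$ and let $\bar\psi_j=(P_{s_{j-1}}f_a)^{1/p}$ for $1\le j\le K+1$. Set $\bar v_K=f_a$ and

$$\bar v_{j-1}(x)=\inf_\theta\,e^{|\theta|^2/2\tau_j}\,\bar\psi_j(x-\theta)\qquad\text{for }1\le j\le K .$$

Then $\bar v_j(x)\le e^{|x-y|^2/2\tau_{j+1}}\,\bar\psi_{j+1}(y)$, by definition if $j<K$ and by (6) if $j=K$. Lemma 4.1 gives

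$$(P_{\tau_j}\bar v_j^2)^{1/2}\le(P_{\tau_j}P_{s_j}f_a)^{1/p}=\bar\psi_j .$$

Therefore, by (13),

$$\mathbb E[\,D_j^2\,\bar v_j(b_j)^2\mid\text{past},\theta_j\,]\le e^{2\mathcal J_j(\theta_j)}\le e^{2\varepsilon/K}\,\bar v_{j-1}(b_{j-1})^2 .$$

Iterating gives $\mathbb E[(D_1\cdots D_K)^2f_a(b_K)^2\mid a]\le e^{2\varepsilon}\,\bar v_0(0)^2\le e^{2\varepsilon}Z_a^{2/p}$. Multiplying by $(w^a)^2/\lambda^a$ and summing over $a$ yields

$$\mathbb E[W^2]\le e^{3\varepsilon}\Big[\sum_aw^aZ_a^{1/p}\Big]^2\le e^{3\varepsilon}Z^{2/p}.\qquad\Box$$

Each function (7) is a quadratic plus a multiple of the logarithm of one Gaussian integral of the likelihood. Each shift thus solves a problem of the same kind as the single problem in [6, Section 6].

## 5 Application to crossover and to multitarget tracking

In this section $z_a=\xi^a$. Suppose first that $Q(x,\cdot)=\mathcal N(Fx,\Sigma)$ with $F$ invertible, and set

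$$z_j=\xi^a+F^{-1}\Sigma^{1/2}\,\theta_j/\sqrt{\tau_j},\qquad\zeta_j=Fz_j+\Sigma^{1/2}\,\Xi_j .$$

Given the past and $z_j$, the offspring $\zeta_j$ has distribution $Q(z_j,\cdot)$. The particle and the weight of Algorithm 1 are

$$x'=F\xi^a+\sum_{j=1}^K\sqrt{\tau_j}\,(\zeta_j-F\xi^a),\qquad W=\frac{w^a}{\lambda^a}\,g(x')\prod_{j=1}^K\frac{q(\xi^a,\zeta_j)}{q(z_j,\zeta_j)} .$$

The algorithm therefore produces $K$ offspring of one ancestor, each by the mechanism of [6], and combines them by an arithmetic crossover. For $K=1$ it is exactly the filter of [6, Section 4].

Consider now $T$ targets, and let the $t$–th block of $\Psi_a(b)$ be $F_t(\xi^a)+\Sigma_t^{1/2}b^{(t)}$, where $b=(b^{(1)},\dots,b^{(T)})$. The maps $F_t$ are arbitrary and may couple the targets. Each target is detected with probability $P_D\in(0,1)$, and then produces the measurement $h(x_t)$ plus a noise $\mathcal N(0,R)$. Clutter is Poisson with constant intensity $c_0$. Given unlabelled measurements $y_1,\dots,y_J$, the likelihood is

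$$g(x)\propto\sum_\alpha c^{|\alpha|}\exp\Big\{-\frac12\sum_{t\in\operatorname{dom}\alpha}\big|R^{-1/2}(y_{\alpha(t)}-h(x_t))\big|^2\Big\},\qquad c=\frac{P_D}{(1-P_D)\,c_0\sqrt{\det(2\pi R)}} .\tag{8}$$

Here $\alpha$ runs over the injections from a subset of the targets into $\{1,\dots,J\}$, and $|\alpha|$ is the size of that subset.

**Corollary 5.1** *Suppose that $u\mapsto R^{-1/2}h(\Sigma_t^{1/2}u)$ is $L$–Lipschitz for each $t$. With the partition of Theorem 4.5, for all measurements and all ancestors,*

$$\frac{M_\tau}{Z^2}\le\exp\Big\{\frac{2T}K\,\log(1+L^2)\,\log(1+cJ)\Big\}.$$

PROOF. The ratio is unchanged when $g$ is multiplied by a constant. Divide the sum in (8) by $\sum_\alpha c^{|\alpha|}$, which is at most $(1+cJ)^T$. For each $\alpha$, the vector of normalized residuals is an $L$–Lipschitz function of $b$, because its blocks depend on distinct blocks of $b$. Hence $f_a\in\mathcal G(L)$. The empty association shows that $g\ge(1+cJ)^{-T}$, so $Z\ge(1+cJ)^{-T}$. Theorem 4.5 concludes the proof. □

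The bound does not deteriorate when the targets are close together and the association is ambiguous, which is when posterior independence fails.

In track–before–detect models, $\log(1/Z)$ grows with the number of pixels. The next result removes this dependence on average over the observation, and allows non–Gaussian sensors. Let $g^y(x)$ be the emission density with respect to a $\sigma$–finite measure $dy$. Assume that it is jointly measurable, positive, and bounded in $x$ for each $y$. Write $f_a^y=g^y\circ\Psi_a$, and let $Z(y)$ and $M_\tau(y)$ be the corresponding quantities. They are measurable in $y$, since the infima in (2) can then be taken over rational shifts.

**Proposition 5.2** *Suppose that for all $a$, $b$ and $b'$*

$$\int\frac{f_a^y(b')^2}{f_a^y(b)}\,dy\le\exp\{L^2|b-b'|^2\}.\tag{9}$$

*If $Y$ has the predictive density $Z(y)$, then with the partition of Theorem 4.5*

$$\mathbb E\Big[\frac{M_\tau(Y)^{1/2}}{Z(Y)}\Big]\le\exp\Big\{\frac{d\,\Lambda\,(1+2\Lambda)}K\Big\}.$$

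PROOF. By Proposition 3.2, the expectation equals $\sum_aw^a\int U_\tau(f_a^y)\,dy$. Fix $a$, and let $n_q(y)$ be the $L^q$ norm of $(P_{\tau_K}(f_a^y)^2)^{1/2}$ under $\mathcal N(0,(1-\tau_K)I)$. In particular $n_2(y)=\|f_a^y\|_2$.

Since $1+\tau_KL^2=1/\rho$, Lemma A.3 with $s=\tau_K$ and with $s=1$ gives

$$\int n_1(y)\,dy\le e^{d\Lambda/K},\qquad\int n_2(y)\,dy\le e^{d\Lambda}.$$

Next, $1/p=(1-\beta)+\beta/2$, so (3) and interpolation of norms give $U_\tau(f_a^y)\le n_p(y)\le n_1(y)^{1-\beta}\,n_2(y)^\beta$. By the Hölder inequality,

$$\int U_\tau(f_a^y)\,dy\le\exp\{(1-\beta)\,d\Lambda/K+\beta\,d\Lambda\},$$

and $0\le\beta\le2\Lambda/K$ by (5). □

For additive Gaussian noise, the left–hand side of (9) equals $\exp\{|R^{-1/2}(h(\Psi_a(b))-h(\Psi_a(b')))|^2\}$. Take a superposition $h(x)=\sum_th_t(x_t)$, where each $u\mapsto R^{-1/2}h_t(\Sigma_t^{1/2}u)$ is $L_0$–Lipschitz. Then (9) holds with $L^2=TL_0^2$. Hence $K$ of order $T\log^2T$ keeps the expectation bounded, whatever the number of pixels and however the target signatures overlap.

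**Remark 5.3** Several time steps can be treated as one block. Let $X_k=F_k(X_{k-1})+B_k$ and $Y_k=h_k(X_k)+V_k$ for $1\le k\le n$, with standard Gaussian noises and $X_0$ given. Suppose that $F_k$ is $L_F$–Lipschitz and $h_k$ is $L_0$–Lipschitz. By Young's convolution inequality, the map $(B_k)_k\mapsto(h_k(X_k))_k$ is Lipschitz with constant $L=L_0\sum_{i=0}^{n-1}L_F^{\,i}$. Theorem 4.5 then applies to the likelihood of the whole record, with $\Lambda$ bounded in $n$ if $L_F<1$, and $\Lambda=O(n)$ in all cases. The resulting design uses all $n$ observations, so it is not recursive.

## 6 Special case: symmetric likelihood

Take a single ancestor, $d=1$ and an even function $f$. All the functions in (2) are then even, so the unique minimizer at $x=0$ is $\theta=0$. By Proposition 3.3,

$$M_\tau=P_{\tau_1}v_1^2\,(0)\ \ge\ P_{\tau_1}\big[(P_{s_1}f)^2\big](0).\tag{10}$$

This is enough to show that the exponents of Section 4 are exact for every $K$.

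**Proposition 6.1**

*(i) Let $f=\frac12(\phi_m+\phi_{-m})\in\mathcal G(L)$, where $\phi_m(b)=\exp\{-\frac12L^2(b-m)^2\}$. For the partition of Theorem 4.5, there is a constant $c_{K,L}>0$ such that for all $m$*

$$c_{K,L}\,Z^{2/p}\le M_\tau\le Z^{2/p},$$

*while $Z\to0$ as $m\to\infty$.*

*(ii) Let $f(b)=\cosh(Cb)$, whose logarithm is $C$–Lipschitz. For the uniform partition,*

$$\cosh(C^2/K)\le M_\tau/Z^2\le e^{C^2/K}.$$

PROOF. The upper bounds are Theorem 4.5 and Corollary 4.3.

(i) Let $\nu=L^{-2}$, and let $\propto$ hide positive factors that depend neither on $m$ nor on $x$. Gaussian convolution gives $P_s\phi_m(x)\propto\exp\{-(x-m)^2/2(\nu+s)\}$. Hence

$$Z\propto\exp\Big\{-\frac{m^2}{2(\nu+1)}\Big\},\qquad P_{\tau_1}\big[(P_{s_1}\phi_m)^2\big](0)\propto\exp\Big\{-\frac{m^2}{\nu+s_1+2\tau_1}\Big\}.$$

Since $\tau_1=(1-\rho)(\nu+1)$ and $s_1=1-\tau_1$, the last denominator equals $p\,(\nu+1)$. The claim follows from (10) and $f\ge\frac12\phi_m$.

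(ii) Here $P_sf=e^{sC^2/2}f$, so $Z^2=e^{C^2}$, and $P_sf^2(0)=e^{sC^2}\cosh(sC^2)$. The right–hand side of (10) is therefore $Z^2\cosh(C^2/K)$. □

In example (i) with $K=1$, the minimum of [6] is of order $Z^{2(1+L^2)/(1+2L^2)}$. For a precise sensor, this exponent is close to the exponent 1 that the ordinary particle filter already guarantees.

## 7 Special case: linear Gaussian system

Let $Q(x,\cdot)=\mathcal N(Fx,\Sigma)$ with $F$ invertible, and let $Y=HX+V$ with $V\sim\mathcal N(0,R)$. Then

$$f_a(b)=\exp\{-\tfrac12|I_a-Ab|^2\},\qquad A=R^{-1/2}H\Sigma^{1/2},\qquad I_a=R^{-1/2}(Y-HF\xi^a).$$

In this model $M_\tau$ can be computed for every partition, which shows how much could be gained from other step sizes.

**Proposition 7.1** *Let $\ell_1,\dots,\ell_d$ be the eigenvalues of $A^*A$. For every partition, all ancestors and every observation,*

$$\frac{M_\tau}{Z^2}=\prod_{j=1}^K\prod_{i=1}^d\big[c_{ij}\,(2-c_{ij})\big]^{-1/2}\qquad\text{with}\qquad c_{ij}=\frac{1+s_j\,\ell_i}{1+s_{j-1}\,\ell_i}.$$

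PROOF. Let $f=f_a$ and work in an orthonormal eigenbasis of $A^*A$. The function $\log P_sf$ is a quadratic polynomial, whose Hessian is diagonal with entries $-\ell_i/(1+s\ell_i)$.

Suppose that $v_j=C_j\,P_{s_j}f$ for a constant $C_j$, which is true for $j=K$ with $C_K=1$. Let $\varphi_x$ be the density of $\mathcal N(x,\tau_jI)$. Then $\pi_x=\varphi_x\,P_{s_j}f/P_{s_{j-1}}f(x)$ is a Gaussian density with independent coordinates of variances $\tau_jc_{ij}$. By (13),

$$e^{|\theta|^2/\tau_j}\,\psi_j(x-\theta)^2=C_j^2\,\big(P_{s_{j-1}}f(x)\big)^2\int\frac{\pi_x^2}{\varphi_{x+\theta}} .$$

If $\Delta$ is the difference between the means of $\pi_x$ and $\varphi_{x+\theta}$, the integral equals

$$\prod_{i=1}^d\big[c_{ij}(2-c_{ij})\big]^{-1/2}\exp\Big\{\frac{\Delta_i^2}{(2-c_{ij})\,\tau_j}\Big\}.$$

The best shift makes $\Delta=0$. Hence $v_{j-1}=C_{j-1}P_{s_{j-1}}f$, with $C_{j-1}^2=C_j^2\prod_i[c_{ij}(2-c_{ij})]^{-1/2}$. It follows that $U_\tau(f_a)=C_0Z_a$, where $C_0$ does not depend on $a$, and Proposition 3.2 concludes the proof. □

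**Proposition 7.2** *Let $A=L\,I$, and let $\rho$ and $\beta$ be as in (5).*

*(i) Among partitions of size $K$, the partition of Theorem 4.5 is optimal, and*

$$\min_\tau\frac{M_\tau}{Z^2}=\big[1-(1-\rho)^2\big]^{-dK/2},\qquad\text{whereas}\qquad\frac{M_\bullet}{Z^2}=\Big(\frac{1+L^2}{\sqrt{1+2L^2}}\Big)^d.\tag{11}$$

*Suppose in addition that there is a single ancestor, with $I_a=0$.*

*(ii) Every partition of size $K$ satisfies $M_\tau/Z^2\ge Z^{-\beta/2}$.*

*(iii) Let $x'$ be drawn from any mixture of the distributions $Q(z,\cdot)$, and let $W$ be any weight such that $\mathbb E[W\chi(x')]=\langle\eta,g\chi\rangle$ for all bounded Borel $\chi$. Then $\mathbb E[W^2]\ge M_\bullet$.*

PROOF. (i) Write $c_{ij}=e^{-x_j}$. Then $x_1+\dots+x_K=\Lambda$, and

$$\log\frac{M_\tau}{Z^2}=\frac d2\sum_{j=1}^K\big[x_j-\log(2-e^{-x_j})\big].$$

The bracket is convex in $x_j\ge0$, so the minimum is reached when every $x_j=\Lambda/K$. This means $1+s_jL^2=(1+L^2)\rho^j$, which is the geometric partition. The value of $M_\bullet$ is the case $K=1$.

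(ii) Let $\epsilon=1-\rho$. Here $Z=(1+L^2)^{-d/2}=(1-\epsilon)^{dK/2}$ and $\beta/2=\epsilon/(1+\epsilon)$. By (11), it suffices to note that

$$-\frac{1+\epsilon}\epsilon\,\log(1-\epsilon^2)=\sum_{n\ge1}\frac{\epsilon^{2n-1}+\epsilon^{2n}}n\ \ge\ \sum_{n\ge1}\frac{\epsilon^n}n=-\log(1-\epsilon).$$

(iii) Here $f(b)=e^{-L^2|b|^2/2}$, and $P_1f^2$ is largest at the origin. Hence $\mathbb E[g(x')^2]\le\|f\|_2^2$ under any mixture. Taking $\chi=g$,

$$\|f\|_2^4=\big(\mathbb E[Wg(x')]\big)^2\le\mathbb E[W^2]\;\|f\|_2^2,$$

so $\mathbb E[W^2]\ge\|f\|_2^2\ge M_\bullet$. □

Part (ii) shows that the exponent $\beta$ of Theorem 4.5 is optimal within a factor 2 over all partitions. If $K\ge\Lambda$, then $1-\rho\ge\Lambda/2K$, and (11) gives $\log(M_\tau/Z^2)\ge d\Lambda^2/8K$. Therefore $K$ must grow at least linearly with the number of targets, and the order $d\Lambda^2/K$ in Proposition 5.2 is exact for $1\le\Lambda\le K$.

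For instance, let $d=100$ and $L=3$. Then $M_\bullet/Z^2$ exceeds $10^{36}$, and using 400 times more particles only divides the variance by 400. With $K=400$, the same number of Gaussian draws gives $M_\tau/Z^2<2$.

## A Gaussian computations

The first two lemmas adapt Lemma A.1 and Proposition A.2 of [6].

**Lemma A.1** *Let $\Xi\sim\gamma$, $s>0$, $x,\theta\in\mathbb R^d$, and*

$$b=x+\theta+\sqrt s\,\Xi,\qquad D=\exp\{-\theta^*\Xi/\sqrt s-|\theta|^2/2s\}.$$

*Then $D$ is the ratio of the densities of $\mathcal N(x,sI)$ and $\mathcal N(x+\theta,sI)$ at $b$. For every Borel $\phi\ge0$,*

$$\mathbb E[\,D\,\phi(b)\,]=P_s\phi(x),\tag{12}$$

$$\mathbb E[\,D^2\phi(b)^2\,]=e^{|\theta|^2/s}\,P_s\phi^2(x-\theta).\tag{13}$$

PROOF. The first statement follows by expanding the squares, and it implies (12). Next,

$$D^2=e^{|\theta|^2/s}\,\exp\{-2\theta^*\Xi/\sqrt s-2|\theta|^2/s\}.$$

The last factor is the change of measure that moves the mean of $\sqrt s\,\Xi$ to $-2\theta$, which gives (13). □

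**Lemma A.2** *Let $\phi\ge0$ be Borel, and let $p,s,\sigma>0$ satisfy $ps>\sigma$ and $0<P_s\phi(0)<\infty$. For every $x$, the function*

$$\theta\mapsto\frac{|\theta|^2}{2\sigma}+\frac1p\log P_s\phi(x-\theta),$$

*with values in $(-\infty,+\infty]$, is strongly convex. It has a unique minimizer, which is continuous in $x$. Its minimum is finite and is a Borel function of $x$.*

PROOF. The function

$$\Gamma(y)=\log P_s\phi(y)+\frac{|y|^2}{2s}=\log\int\phi(\sqrt s\,b)\,e^{y^*b/\sqrt s}\,\gamma(db)$$

is convex by the Hölder inequality and lower semicontinuous by the Fatou lemma. It never equals $-\infty$, and it is finite at the origin. With $y=x-\theta$ and $\alpha=1/\sigma-1/(ps)>0$, the function to be minimized is

$$\frac1p\,\Gamma(y)+\frac\alpha2|y|^2-\frac{x^*y}\sigma+\frac{|x|^2}{2\sigma}.$$

It is strongly convex in $y$. Its minimizer is the proximal point of $\Gamma/(p\alpha)$ at $x/(\alpha\sigma)$, which exists, is unique and is Lipschitz in $x$. The minimum is an infimum of continuous functions of $x$, hence it is Borel. □

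PROOF OF LEMMA 4.1. The argument follows [4]. It uses the Prékopa–Leindler inequality, see Gardner [12]: if $0<\alpha<1$ and three nonnegative Borel functions satisfy $H(\alpha x+(1-\alpha)z)\ge H_1(x)^\alpha H_2(z)^{1-\alpha}$ for all $x,z$, then $\int H\ge(\int H_1)^\alpha(\int H_2)^{1-\alpha}$.

By translation and scaling, it suffices to treat $s=1$ at the origin. Let $\varphi$ be the density of $\gamma$ and let $\alpha=p/2$, so that $1-\alpha=\rho/2$. For $y=\alpha x+(1-\alpha)z$,

$$\varphi(y)=\varphi(x)^\alpha\,\varphi(z)^{1-\alpha}\exp\{\tfrac12\alpha(1-\alpha)|x-z|^2\}.$$

Since $|x-y|=(1-\alpha)|x-z|$ and $p/\rho=\alpha/(1-\alpha)$, the assumption gives

$$\psi(y)^p\ge\phi(x)^{2\alpha}\exp\{-\tfrac12\alpha(1-\alpha)|x-z|^2\}.$$

Multiplying these two relations shows that the inequality applies to $H=\psi^p\varphi$, $H_1=\phi^2\varphi$ and $H_2=\varphi$. It yields $\|\psi\|_p^p\ge\|\phi\|_2^p$. □

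**Lemma A.3** *Suppose that the positive probability densities $y\mapsto f^y(b)$ satisfy (9). Then for all $s>0$ and $x\in\mathbb R^d$,*

$$\int\big(P_s(f^y)^2(x)\big)^{1/2}\,dy\le(1+2sL^2)^{d/2}\le(1+sL^2)^d .$$

PROOF. The function $\pi(y)=P_sf^y(x)$ is a probability density. Fix $b'$, let $k(b)=e^{-L^2|b-b'|^2}$, and let

$$m(b')=P_sk(x)=(1+2sL^2)^{-d/2}\exp\Big\{-\frac{L^2|b'-x|^2}{1+2sL^2}\Big\}.$$

The Cauchy–Schwarz inequality gives $m(b')^2\le\pi(y)\,P_s[k^2/f^y](x)$. Multiply by $f^y(b')^2/\pi(y)$ and integrate in $y$. By the Fubini theorem and (9),

$$m(b')^2\int\frac{f^y(b')^2}{\pi(y)}\,dy\le P_sk(x)=m(b').$$

The mean of $1/m(b')$ under $\mathcal N(x,sI)$ equals $(1+2sL^2)^d$. Therefore

$$\int\frac{P_s(f^y)^2(x)}{\pi(y)}\,dy\le(1+2sL^2)^d .$$

The result follows from the Cauchy–Schwarz inequality, since $\int\pi(y)\,dy=1$. □
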